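# A Two-Inequality Proof of the f-Information Generalization Bound for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Anonymous (2027), which bounds the expected generalization error of a stable learning algorithm through a conditional $f$-information. The proof integrates one inequality between real numbers and takes a supremum in a second. It uses no variational representation, no measurability argument for an optimized bound, and no formula for the inverse of a Fenchel dual. It gives the theorem at full strength, for every generator $f$ and for unbounded losses, and it leaves the theorem's convexity and smoothness hypothesis unused.

## 1 Introduction

Let $Z_{[n]}=(Z_1,\dots,Z_n)$ be i.i.d. samples from a distribution $P_Z$. A learning algorithm maps them, together with an independent seed $R$, to a hypothesis $W=\mathcal A(Z_{[n]},R)$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ and a fresh sample $\tilde Z\sim P_Z$, the expected generalization error is

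$$\overline{\mathrm{gen}}=\frac1n\sum_{i=1}^n g_i,\qquad g_i:=\mathbb E[\ell(W,\tilde Z)]-\mathbb E[\ell(W,Z_i)].\tag{1}$$

Stability bounds control (1) by how much the loss moves when one training sample is changed (Bousquet & Elisseeff, 2002; Hardt et al., 2016). Information-theoretic bounds control it by the dependence between $W$ and the data (Russo & Zou, 2016; Xu & Raginsky, 2017; Bu et al., 2020).

Anonymous (2027), called *the source* below, joins the two approaches. Let $W_i'$ be the output when $Z_i$ is resampled, and let $\psi$ dominate a generalized cumulant generating function (CGF) of the loss difference between $W_i'$ and $W$. Under regularity conditions on $\psi$, the source's main result (its Theorem 2) states that

$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n(\psi^*)^{-1}\big(I_f(W;Z_i|W_i')\big).$$

Its other bounds are specializations of this one. Our contributions are as follows.

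- We prove this bound from the definitions in two short steps (Theorem 1). The whole proof is Appendix A.
- The proof shows what the bound depends on. Apart from integrability, it needs only that $W_i'$ is independent of $Z_i$ and that the CGF bound satisfies $\inf_t\psi(t)/t=0$.
- We compare the proof with the existing routes, and show by example that this condition on $\psi$ and the usual absolute continuity requirement cannot be dropped (Section 5).

## 2 Related Works

**Change of Measure.** Agrawal & Horel (2021) introduced the generalized CGF used here and showed that it characterizes the best lower bound on an $f$-divergence in terms of a difference of means. Esposito & Gastpar (2022) and Liu et al. (2025) derive generalization bounds from such dualities. The Fenchel–Young inequality can also be applied pointwise to a likelihood ratio, as in Esposito et al. (2021), Picard-Weibel & Guedj (2022) and Chu & Raginsky (2023). Our first step is this known device in centered form. The closest version is that of Picard-Weibel & Guedj, which has both a shift and a scale parameter.

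**Inverting the Fenchel Dual.** The source and Liu et al. (2025) finish with the formula $(\psi^*)^{-1}(v)=\inf_t(v+\psi(t))/t$ of Boucheron et al. (2013, Lemma 2.4). Esposito & Gastpar (2022) instead compute an optimal $t$ under strong convexity. Pinelis (2013) studies such inverses under general conditions. Our second step uses only the familiar fact that the dual of a non-negative function satisfies $\psi^*(su)\le s\psi^*(u)$ for $0\le s\le1$.

**Loss Differences.** Wang & Mao (2023) used neighboring hypotheses and the quantity $I(W;Z_i|W_i')$ before the source. Wu et al. (2022) observed that subtracting the loss of a fixed hypothesis leaves the generalization error unchanged. We apply the same cancellation to the random hypothesis $W_i'$. No result of these papers is assumed below.

## 3 Preliminaries

We write $P_X$ for the law of $X$ and $P_{X|v}$ for its conditional law given $V=v$. The definitions agree with those of the source. Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$, and $f(0):=\lim_{x\downarrow0}f(x)\in(-\infty,\infty]$.

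**Definition 1** ($f$-Divergence and $f$-Information)**.** *For $P\ll Q$, let $D_f(P\|Q):=\int f(\mathrm dP/\mathrm dQ)\,\mathrm dQ$, which lies in $[0,\infty]$ by Jensen's inequality. Let*
$$I_f(X;Y|V):=\mathbb E_V\big[D_f(P_{X,Y|V}\|P_{X|V}P_{Y|V})\big].$$

**Definition 2** (Generalized CGF (Agrawal & Horel, 2021))**.** *Let $\phi^*(y):=\sup_{x>0}\{(x-1)y-f(x)\}$ be the Fenchel dual of $\phi(u)=f(u+1)$. For a random variable $X$, let*
$$\Lambda_{f;X}(t):=\inf_{\lambda\in\mathbb R}\mathbb E[\phi^*(tX+\lambda)].$$

**Definition 3** (Fenchel Dual and Generalized Inverse)**.** *For $\psi:[0,a)\to[0,\infty)$ and $0\le v<\infty$, let*
$$\psi^*(u):=\sup_{0\le t<a}\{tu-\psi(t)\},\qquad(\psi^*)^{-1}(v):=\inf\{u\ge0:\psi^*(u)\ge v\}.$$
*As in the source's Lemma 6, $(\psi^*)^{-1}(\infty)=\infty$.*

The definition of $\phi^*$ says that

$$(x-1)y\le f(x)+\phi^*(y)\qquad(x\ge0,\ y\in\mathbb R),\tag{2}$$

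where the case $x=0$ follows by taking a limit. This is the Fenchel–Young inequality. At $x=1$ it gives $\phi^*\ge0$.

## 4 Generalization Bounds by a Direct Argument

### 4.1 The Replace-One Setting

Let $W_i'$ be the output of $\mathcal A$, with the same seed $R$, after $Z_i$ is replaced by an independent copy. Then $W_i'$ is independent of $Z_i$. Take $\tilde Z$ independent of all other variables, and put

$$\Delta(w,w',z):=\ell(w',z)-\ell(w,z).$$

We keep two conventions implicit in the source. First, the expectations in (1) are finite, as in its equations (8) and (10), which subtract them. Second, $I_f(W;Z_i|W_i')$ is defined: the conditional laws exist and almost surely satisfy the absolute continuity required in Definition 1.

### 4.2 The General f-Information Bound

**Theorem 1.** *Let $a\in(0,\infty]$, and let $\psi:[0,a)\to[0,\infty)$ be any function such that $\Lambda_{f;\Delta(W,W_i',\tilde Z)}(t)\le\psi(t)$ for all $i$ and all $t\in(0,a)$. Then*

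$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n\inf_{0<t<a}\frac{I_f(W;Z_i|W_i')+\psi(t)}{t}.\tag{3}$$

*If moreover $\inf_{0<t<a}\psi(t)/t=0$, then*

$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n(\psi^*)^{-1}\big(I_f(W;Z_i|W_i')\big).\tag{4}$$

The proof is given in Appendix A. We comment on its scope.

- The source assumes $\psi(0)=\psi'(0)=0$, which gives $\psi(t)/t\to0$ as $t\downarrow0$. Hence (4) contains its Theorem 2. Its further assumption that $\psi$ is convex and continuously differentiable is not needed.
- The proof handles each index separately, so $\psi$ may depend on $i$. It also allows $\psi(0)>0$. The source uses these two variants in its Appendices N and I, although its Theorem 2 does not state them.
- The proof does not use that $W_i'$ and $W$ have the same law. Any hypothesis that is independent of $Z_i$ and has finite expected population loss may replace $W_i'$, for instance a leave-one-out output or a fixed hypothesis.

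### 4.3 Specializing to Mutual Information

For $f(x)=x\log x$, the $f$-information is the conditional mutual information. The next statement is the source's Corollary 2, and the case $c=0$ is its Theorem 1. Appendix B contains the derivation.

**Corollary 1.** *Let $\beta,c\ge0$, with $1/0=\infty$. Suppose that, for all $i$ and all $0<t<1/c$,*
$$\log\mathbb E\big[e^{t\Delta(W,W_i',\tilde Z)}\big]\le\frac{\beta^2t^2}{2(1-ct)}.$$
*Then*
$$\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n\Big(\beta\sqrt{2I(W;Z_i|W_i')}+c\,I(W;Z_i|W_i')\Big).$$

## 5 Simplicity of the Proposed Proof

### 5.1 Comparison with Existing Proofs

The source optimizes $t$ and $\lambda$ separately for each value of $W_i'$. It must then prove that the optimum is measurable and move both infima back outside the expectation. We keep $t$ and $\lambda$ fixed until all expectations have been taken. Table 1 accounts for each ingredient of the original proof.

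*Table 1: Ingredients of the source's proof and their replacements.*

| Ingredient in the source | In Appendix A |
|---|---|
| Replace-one and centering identities, (8), (10), (34) | One cancellation, (5) |
| Variational representation of $D_f$ (Lemma 5) | The scalar inequality (2) |
| Conversion from $f^*$ to $\phi^*$ (Lemma 7, Remark 2) | Not needed |
| Measurability of the infimum, via convexity of the CGF, (37)–(40) | Not needed |
| Comparison of conditional and unconditional CGFs (Lemma 8) | Not needed |
| Formula for $(\psi^*)^{-1}$ (Lemma 6) | The scalar inequality (8) |

A proof shorter than the source's can be assembled from the literature. The shortest we know starts from the change-of-measure argument of Picard-Weibel & Guedj (2022), converts $f^*$ to $\phi^*$, and ends with Boucheron et al. (2013, Lemma 2.4). That lemma concerns the strict inverse $\inf\{u\ge0:\psi^*(u)>v\}$, which could a priori exceed the inverse in Definition 3. One must therefore also prove that the two agree.

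Our proof shares the Fenchel–Young step with this route. Multiplying by the likelihood ratio *minus one* removes the conversion, and the single line (8) replaces both the inversion lemma and the comparison of inverses.

### 5.2 Two Conditions That Cannot Be Dropped

In both examples $n=1$, $W=Z_1$ and $\ell(w,z)=\mathbb 1\{w\ne z\}$.

**Example 1** (The Condition on $\psi$)**.** Let $Z_1$ be a fair bit, so $\overline{\mathrm{gen}}=1/2$, and take $f(x)=\max\{x-2,0\}$. The likelihood ratio takes the values $0$ and $2$, so $I_f(W;Z_1|W_1')=0$. Since $\phi^*(y)=|y|$ for $|y|\le1$, the choice $\lambda=0$ shows that $\psi(t)=t/2$ dominates the CGF on $(0,1)$. Then (3) is an equality, while the right side of (4) is $0$.

**Example 2** (Absolute Continuity)**.** Let $Z_1$ be uniform on $[0,1]$, so $\overline{\mathrm{gen}}=1$, and take $f(x)=(\sqrt x-1)^2$. Here $\Delta(W,W_1',\tilde Z)=0$ almost surely, so $\psi=0$ is admissible with $a=\infty$. The joint and product laws are mutually singular. If their divergence were given its usual extended value $2$, the right side of (4) would be $0$.

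## 6 Limitations and Future Works

The bound is due to the source, and both scalar inequalities are classical. Our contribution is the reduction of the proof to them. The saving is large relative to the source and more modest relative to the assembled route of Section 5.1. We do not treat the disintegrated bound in the source's Lemma 2, which its main theorem turns out not to need. Whether another choice of $W_i'$ improves the constants in concrete problems is left open.

## A Proof of Theorem 1

By (1), it suffices to bound each $g_i$. Fix $i$ and write $g=g_i$, $W'=W_i'$ and $I=I_f(W;Z_i|W')$. We may assume $I<\infty$.

**Step 1: Integration.** Fix $t\in(0,a)$ and $\lambda\in\mathbb R$, and put $h:=t\Delta+\lambda$. Since $W'$ is independent of $Z_i$, the pairs $(W',Z_i)$ and $(W',\tilde Z)$ have the same law. The terms $\lambda$ and $t\ell(W',\cdot)$ therefore cancel in the following difference:

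$$\mathbb E[h(W,W',Z_i)]-\mathbb E[h(W,W',\tilde Z)]=tg.\tag{5}$$

By the same independence, the law of $(W,\tilde Z)$ given $W'$ is $Q:=P_{W|W'}P_{Z_i|W'}$. Let $\rho:=\mathrm dP_{W,Z_i|W'}/\mathrm dQ$. Then (5) and (2) give

$$tg=\mathbb E_{W'}\!\int(\rho-1)h\,\mathrm dQ\;\le\;\mathbb E_{W'}\!\int\big(f(\rho)+\phi^*(h)\big)\,\mathrm dQ\;=\;I+\mathbb E\big[\phi^*(t\Delta(W,W',\tilde Z)+\lambda)\big].\tag{6}$$

The last split is valid because both parts are non-negative. Taking the infimum over $\lambda$ and using the hypothesis on $\psi$, we obtain

$$tg-\psi(t)\le I\qquad(0\le t<a),\tag{7}$$

where the case $t=0$ is trivial. Dividing by $t>0$ proves (3).

**Step 2: Scaling.** Suppose $\inf_t\psi(t)/t=0$. As $(\psi^*)^{-1}\ge0$, we may assume $g>0$. Then $\psi(t)<tg$ for some $t$, so $I>0$ by (7). For $0\le u<g$ and $0\le t<a$, the inequality $\psi\ge0$ and (7) give

$$tu-\psi(t)\;\le\;\frac ug\big(tg-\psi(t)\big)\;\le\;\frac ug\,I.\tag{8}$$

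Thus $\psi^*(u)\le(u/g)I<I$ for every $u\in[0,g)$. By Definition 3, $g\le(\psi^*)^{-1}(I)$, which proves (4). ∎

## B Proof of Corollary 1

Let $X=\Delta(W,W_i',\tilde Z)$. It has mean zero, because $W$ and $W_i'$ have the same law and are independent of $\tilde Z$. For $f(x)=x\log x$ we have $\phi^*(y)=e^{y-1}-y$. For $0<t<1/c$, the choice $\lambda=1-\log\mathbb E[e^{tX}]$ gives $\Lambda_{f;X}(t)\le\log\mathbb E[e^{tX}]$. Hence (3) applies with $a=1/c$ and $\psi(t)=\beta^2t^2/(2(1-ct))$.

Write $I=I(W;Z_i|W_i')$ and substitute $s=1/t-c$, as in the source's Appendix G. The $i$-th term of (3) becomes

$$cI+\inf_{s>0}\Big\{sI+\frac{\beta^2}{2s}\Big\}=cI+\beta\sqrt{2I},$$

read as $+\infty$ when $I=\infty$. ∎
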